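# Learning a Spatial Field with a Team of Robots: A Short Proof of the Corrected Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the resources needed to bring the posterior variance of a Gaussian Process (GP) below a threshold $\Delta$ throughout a planar environment. Suryan and Tokekar gave disk-covering algorithms for the placement, single-robot and multi-robot versions of this problem, and claimed constant-factor guarantees. Their proofs rest on a lemma disproved by Dutta et al., whose repair treats distant points as uncorrelated. We give a short proof of constant-factor guarantees for the exact squared-exponential kernel and arbitrary bounded environments. The main step bounds the trace of a matrix by its rank times its largest eigenvalue. Our constants depend on the model parameters, and we show that the guarantees are false with the constants originally stated. In particular, for unit prior variance and grid parameter $\alpha$, the worst-case placement ratio is $\Theta(\alpha^2/(\Delta\log(e/\Delta)))$ rather than $18\alpha^2$.

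## I. Introduction

A robot that maps soil nutrients or water quality spends time on every measurement and on every meter it travels. If the field is modeled as a GP with known hyperparameters, the accuracy of the map depends only on where the measurements are taken. One can therefore ask, before deployment, for the cheapest plan whose Mean Square Error (MSE) is at most $\Delta$ everywhere. Suryan and Tokekar [1] considered three costs:

1. the number of measurement locations;
2. the time taken by one robot; and
3. the time taken by the slowest of $k$ robots.

Their main result is that three disk-covering algorithms approximate these optima within constant factors. **With the constants stated in [1], this result is false.** We prove the corrected statements below, for the same algorithms. Here $\eta$ is the time per measurement, and none of the constants depends on the environment.

| Problem | Stated in [1] | Proved here | Why a change is needed |
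|---|---|---|---|
| Placement | ratio $18\alpha^2$ | an extra factor depending only on $\Delta$ | ratio unbounded as $\Delta\to0$ |
| One robot | ratio $c$, independent of $\eta$ | a constant $c$ for each model with $\eta>0$ | ratio unbounded as $\eta\to0$ |
| $k$ robots | ratio $c+2$ | ratio $c+2$ with an additive $O(\sqrt{\log 2k})$ | ratio unbounded as $k\to\infty$ |

Our contributions are:

- a proof of all three corrected guarantees from two elementary matrix inequalities, with no assumption on the range of the kernel or the shape of the environment;
- counterexamples to the three original bounds; and
- the exact order of the placement ratio.

Section II reviews earlier work and fixes notation. Section III contains the whole proof of the guarantees. Section IV gives the counterexamples, and Section V concludes. The Appendix, which the rest of the paper does not use, sharpens the placement ratio.

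## II. Related Work and Background

### A. Stationary Sensor Placement

The placement algorithm of [1] adapts a covering method of Tekdas and Isler [3]. Its analysis uses Lemma 1 of [1], which asserts that every accurately predicted point has a measurement within a certain distance $r_{max}$.

Dutta, Wilde, Tokekar and Smith [2], the closest work to ours, disproved that lemma with four measurements. They recovered guarantees by assuming that the covariance vanishes beyond a fixed range, and improved the ratios for convex environments. Their example refutes the lemma but does not decide the theorems for the exact kernel. We know of no earlier valid proof for that kernel.

Jakkala et al. [4] handle general kernels on finite sets by greedy set cover. Their logarithmic guarantee compares with the best placement in which each point is certified by a single measurement. We compare with all feasible placements.

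### B. Mobile Sensing with One or More Robots

The tour analysis in [1] uses a length bound for the Traveling Salesperson Problem (TSP) with neighborhoods. We keep its idea of adding detours to an optimal tour, but charge the detours to measurement time, so that bound is not needed. The multi-robot algorithm uses the tour splitting of Frederickson, Hecht and Kim [5].

### C. Eigenvalues and Extrapolation

Bounding the error of every design through kernel eigenvalues goes back at least to Micchelli and Wahba [6]. Bounding the largest eigenvalue on a separated set by row sums and packing is also standard; see Terenin et al. [7]. Our counting argument combines these two ideas. Our counterexamples exploit the known fact that the squared-exponential kernel permits extrapolation from a small open set; see Karvonen and Oates [8].

### D. Gaussian Processes and Mean Square Error

We choose units in which the prior variance, the length scale and the robot speed are all $1$. The field $F$ is then a centered GP with covariance
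$$C(x,y)=e^{-|x-y|^2/2}.$$
A *design* is a list of measurement points $x_1,\dots,x_n$, with repetitions allowed. Its set of distinct locations is $X$. Each measurement has independent Gaussian noise of variance $\omega^2>0$. Put
$$\mathbf c_x=(C(x,x_i))_{i\le n},\qquad M=(C(x_i,x_j))_{i,j\le n}+\omega^2I .$$
The posterior covariance of $F(x)$ and $F(y)$ is $C(x,y)-\mathbf c_x^{\top}M^{-1}\mathbf c_y$ [9]. The posterior variance at $x$ is $MSE(x)$, the least mean square error of any estimator of $F(x)$.

For $0<\Delta<1$, define $r$ by $e^{-r^2}=1-\Delta$. This is the radius $r_{max}$ of [1]. It satisfies $\Delta\le r^2\le\Delta/(1-\Delta)$, and
$$MSE(x)\le\Delta\iff \mathbf c_x^{\top}M^{-1}\mathbf c_x\ge e^{-r^2}.\tag{1}$$

## III. Algorithms

The environment is a nonempty bounded set $U\subset\mathbb R^2$. A design is *feasible* if $MSE(x)\le\Delta$ for all $x\in U$. A closed tour of length $L$ with $n$ measurements takes time $L+\eta n$, where $\eta>0$.

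**Problem 1 (Placement).** Minimize $|X|$ over feasible designs.

**Problem 2 (Mobile).** Minimize the time of one tour that collects a feasible design. A depot may be prescribed.

**Problem 3 (Multi-robot).** Minimize the largest time among $k$ tours from a common depot that together collect a feasible design.

### A. Necessary and Sufficient Conditions

Call $P\subset U$ a *packing* if its points are at least $2r$ apart. Set
$$\Lambda=\Big(1+\frac{\sqrt2}{r}\Big)^2,\qquad \kappa=\frac{\Lambda}{1-\Delta}\le\frac{6}{\Delta(1-\Delta)} .$$

**Lemma 1.** *For every packing $P$ and every $y\in\mathbb R^2$, we have $\sum_{p\in P}C(p,y)\le\Lambda$.*

*Proof.* The open disks of radius $r$ about the points of $P$ are disjoint. By area, at most $(1+t/r)^2$ of these points lie within distance $t$ of $y$. Since $C(p,y)=\int_{|p-y|}^\infty te^{-t^2/2}\,dt$, the sum is at most
$$\int_0^\infty\Big(1+\frac tr\Big)^2te^{-t^2/2}\,dt=1+\frac{\sqrt{2\pi}}r+\frac2{r^2}\le\Lambda.\qquad\blacksquare$$

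The next lemma replaces Lemma 1 of [1]. Part (a) counts the locations without asking where they are. Part (b) is needed only for tours.

**Lemma 2 (Necessary Condition).** *Every feasible design has the following properties.*

*(a) For every packing $P$, we have $|P|\le\kappa|X|$.*

*(b) For every $x\in U$ and $\lambda>0$,*
$$\operatorname{dist}(x,X)\le\rho(\lambda)+\lambda\sum_{i=1}^nC(x,x_i),\qquad\text{where}\quad \rho(\lambda)=\sqrt{2r^2+2\log\Big(1+\frac1{\lambda\omega^2}\Big)} .$$

*Proof.* (a) Let $K=(C(p,p'))$ and $A=(\mathbf c_p^{\top}M^{-1}\mathbf c_{p'})$, both indexed by $P$. Then $0\preceq A\preceq K$, because $K-A$ is the posterior covariance. The matrix with columns $\mathbf c_p$ has at most $|X|$ distinct rows, so $\operatorname{rank}A\le|X|$. The eigenvalues of $K$ are at most its largest row sum, which is at most $\Lambda$ by Lemma 1. By (1),
$$(1-\Delta)|P|\le\operatorname{tr}A\le\operatorname{rank}(A)\,\lambda_{\max}(K)\le\Lambda|X| .$$

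(b) Let $d=\operatorname{dist}(x,X)$ and $s=\sum_iC(x,x_i)$. Since $M\succeq\omega^2I$, (1) gives
$$e^{-r^2}\le\omega^{-2}|\mathbf c_x|^2\le\omega^{-2}e^{-d^2/2}s .$$
Taking logarithms,
$$d^2\le2r^2+2\log\frac1{\lambda\omega^2}+\log\big((\lambda s)^2\big)\le\rho(\lambda)^2+(\lambda s)^2.\qquad\blacksquare$$

The sufficient condition is that of [1]. Fix $\alpha>1$ and let
$$n_\alpha=\left\lceil\frac{\omega^2}{e^{r^2(1-\alpha^{-2})}-1}\right\rceil .$$

**Lemma 3 (Sufficient Condition).** *If $n_\alpha$ measurements are taken at one location within distance $r/\alpha$ of $x$, then $MSE(x)\le\Delta$.*

*Proof.* Their average has variance $1+\omega^2/n_\alpha\le e^{r^2(1-\alpha^{-2})}$. Its squared covariance with $F(x)$ is at least $e^{-r^2/\alpha^2}$. The best multiple of this average therefore has error at most $1-e^{-r^2}=\Delta$. $\blacksquare$

### B. Placement of Sensors for Problem 1

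The environment is supplied with a finite cover by disks of radius $r$ centered in $U$. Let $q=\lceil3\sqrt2\,\alpha\rceil\ge5$. The number $18\alpha^2$ in [1] is $q^2$ without the rounding. All three algorithms run in time polynomial in the size of the cover, $q$ and $k$.

> **Algorithm 1: DiskCover [1].**
> 1. Greedily choose a maximal disjoint subfamily of the cover. Let $P$ be its set of centers.
> 2. Divide the square of side $6r$ centered at each $p\in P$ into $q^2$ equal square cells.
> 3. Return the cell centers, each to be measured $n_\alpha$ times.

**Theorem 1.** *DiskCover is a $q^2\kappa$-approximation for Problem 1.*

*Proof.* By maximality, every point of $U$ is within $3r$ of $P$. It therefore lies in a cell, within $3\sqrt2\,r/q\le r/\alpha$ of that cell's center. Lemma 3 gives feasibility. The set $P$ is a packing, so by Lemma 2(a) the output has at most $q^2|P|\le q^2\kappa|X|$ locations, for every feasible $X$. $\blacksquare$

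As in [1], some cell centers may fall outside $U$. If this is not allowed, use $2q$ cells per side and take a point of $U$ from each cell that meets $U$. This changes our bounds only by absolute factors.

### C. Finding a Trajectory for Problem 2

> **Algorithm 2: DiskCoverTour [1].**
> 1. Compute a TSP tour through $P$ and the depot, if any, that is within a factor $2$ of the shortest. Doubling a minimum spanning tree suffices.
> 2. On reaching each $p\in P$, sweep its cell centers row by row, measure $n_\alpha$ times at each, and return to $p$.

Each sweep has length at most $(q^2-1)\,6r/q+6\sqrt2\,r\le8qr$. From now on, write $\rho_k=\rho(\eta/(2k))$.

**Theorem 2.** *DiskCoverTour is a $c$-approximation for Problem 2, where*
$$c=\kappa\Big(2+q^2n_\alpha+\frac{8qr+4\rho_1}{\eta}\Big).$$

*Proof.* Take any feasible tour, with length $L$, locations $X$ and $n$ measurements. Lemma 2(a) gives $|P|\le\kappa n$. Sum Lemma 2(b) over $P$ with $\lambda=\eta/2$, and apply Lemma 1 at each $x_i$:
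$$\sum_{p\in P}\operatorname{dist}(p,X)\le\rho_1|P|+\frac\eta2\Lambda n\le\kappa n\Big(\rho_1+\frac\eta2\Big).$$
Adding a round trip to each $p$ from its nearest location gives a tour through $P$ of length at most $L+\kappa n(2\rho_1+\eta)$. Step 1 costs at most twice this. Step 2 costs at most $\kappa n(8qr+\eta q^2n_\alpha)$. The total is at most $2L+c\eta n\le c(L+\eta n)$. $\blacksquare$

### D. Finding Trajectories for Problem 3

Let $\tau$ be the tour of Algorithm 2, started at the depot, and let $T_1$ be its time. Let $l_{max}$ be the largest distance from the depot to one of its measurement locations. Put $w=\eta n_\alpha$ and $S=(T_1-2l_{max}-w)/k\ge0$.

> **Algorithm 3: $k$-DiskCoverTour [1], [5].**
> 1. Set $\theta_0=0$, $\theta_k=T_1$, and $\theta_j=jS+l_{max}+w$ for $0<j<k$.
> 2. Give robot $j$ the locations at which $\tau$ finishes measuring during $(\theta_{j-1},\theta_j]$. It serves them in order and returns to the depot.

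**Theorem 3.** *Suppose $\tau$ is a $c$-approximation for Problem 2 with the given depot. If some feasible $k$-robot plan takes time $T$, then $k$-DiskCoverTour takes time at most*
$$(c+2)T+2\rho_k+9r+w .$$

The additive term is independent of $U$, and is $O(\sqrt{\log2k})$ for a fixed model. Since $T\ge\eta$, the theorem gives a constant factor for each fixed $k$.

*Proof.* Every robot needs time at most $S+2l_{max}+w$. For $k=1$ this is $T_1$. For $k>1$ there are three cases.

- The first robot follows $\tau$ for time at most $\theta_1$, and returns in time at most $l_{max}$.
- A middle robot finishes its first location by time $l_{max}+w$, follows $\tau$ for at most $S$, and returns in time at most $l_{max}$.
- The last robot finishes its first location by time $l_{max}+w$, and follows $\tau$ home in time at most $T_1-\theta_{k-1}=S+l_{max}$.

Concatenating the tours of the given plan yields one feasible tour of time at most $kT$. Hence $S\le T_1/k\le cT$.

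The given plan takes at most $kT/\eta$ measurements, all within $T/2$ of the depot. Lemma 2(b), with $\lambda=\eta/(2k)$ and $C\le1$, puts every point of $P$ within $\rho_k+T/2$ of one of them. Every cell center is within $3\sqrt2\,r<4.5r$ of $P$. Thus $l_{max}\le T+\rho_k+4.5r$, and the bound follows. $\blacksquare$

## IV. Worst-Case Evaluation

We now show that the original constants cannot be recovered. One construction serves for all three problems.

### A. Learning a Disk from Its Center

**Lemma 4.** *Let $U$ be the closed disk of radius $R$ about the origin, and let the integer $m\ge1$ satisfy $R^{2m}/m!<\Delta$. Then there are feasible designs with $m(m+1)/2$ locations, all arbitrarily close to the origin.*

*Proof.* Comparing covariances, we may write $F(x)=e^{-|x|^2/2}G(x)$, where
$$G(u,v)=\sum_{a,b\ge0}Z_{ab}\frac{u^av^b}{\sqrt{a!\,b!}}$$
and the $Z_{ab}$ are independent standard normal variables. Keeping only the terms with $a+b<m$ approximates $F(x)$ on $U$ with mean square error
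$$e^{-|x|^2}\sum_{j\ge m}\frac{|x|^{2j}}{j!}\le\frac{R^{2m}}{m!}<\Delta .$$

The series for $G$ converges everywhere as a power series with values in $L^2$. So its forward difference quotient of order $(a,b)$ at the origin, with step $h$, tends to $\sqrt{a!\,b!}\,Z_{ab}$ in mean square as $h\to0$. For $a+b<m$, these quotients use only the $m(m+1)/2$ points $(ih,jh)$ with $i,j\ge0$ and $i+j<m$.

Choose $h$ small, and then average enough measurements at each of these points. This estimates the finitely many retained $Z_{ab}$ as accurately as we wish. Their coefficients are bounded on $U$, so the error stays below $\Delta$ throughout $U$. $\blacksquare$

### B. Comparison with the Original Guarantees

**Theorem 4.** *Fix $\alpha>1$ and $\omega>0$.*

*(a) For $\Delta=1/700$, the ratio of DiskCover on the unit disk exceeds $33\alpha^2$, and hence exceeds both $18\alpha^2$ and $q^2$. For every $\Delta$, its ratio on some disk is at least $\alpha^2/(15\Delta\log(e/\Delta))$.*

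*(b) For fixed $\Delta$, DiskCoverTour has no approximation ratio independent of $\eta$.*

*(c) For fixed $\Delta$ and $\eta$, $k$-DiskCoverTour has no approximation ratio independent of $k$.*

*Proof.* Let $U$ be the disk of radius $R$, with the depot at its center.

(a) The disks of radius $r/\alpha$ about the output locations cover $U$. By area, there are at least $\alpha^2R^2/r^2$ such locations. For $R=1$ and $\Delta=1/700$, this is at least $699\alpha^2$. Since $6!=720$, Lemma 4 gives a feasible design with $21$ locations.

For $\Delta\le1/2$, take $m=\lceil\log(1/\Delta)\rceil$ and $R^2=m/e^2$. Then $R^{2m}/m!<e^{-m}\le\Delta$. Using $r^2\le2\Delta$ and $m+1\le2\log(e/\Delta)$, the ratio is at least
$$\frac{2\alpha^2}{e^2r^2(m+1)}\ge\frac{\alpha^2}{15\Delta\log(e/\Delta)} .$$
For $\Delta>1/2$, take $R=r/\alpha$. One location suffices by Lemma 3, while DiskCover returns at least $18\alpha^2$.

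(b), (c) For any $R$, Lemma 4 gives a feasible design whose locations lie on a tour of length at most $1$ through the depot. Let $n$ be its number of measurements. If $\eta\le1/n$, one robot collects it in time at most $2$. If $k\ge n$, the team collects it in time at most $1+\eta$. Both algorithms send a robot to within $r$ of the boundary of $U$, which takes time at least $2(R-r)$. Now let $R\to\infty$. $\blacksquare$

The proof of (b) also applies at $\eta=0$, so the hypothesis $\eta>0$ in Theorem 2 is necessary.

## V. Conclusion

For a fixed model with positive measurement time and a fixed team size, the algorithms of [1] are constant-factor approximations on every bounded environment, with no truncation of the kernel. Each location adds at most one to the rank of the explained covariance, and on a packing that matrix has bounded eigenvalues. The original constants fail because clustered measurements can predict the field far away. Theorem 4 and the Appendix determine the placement ratio up to an absolute factor. We do not claim that the tour bounds have the best dependence on the parameters.

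## Appendix: The Exact Order of the Placement Ratio

**Theorem 5.** *The worst-case ratio of DiskCover is $\Theta(\alpha^2/(\Delta\log(e/\Delta)))$, with absolute implied constants.*

We apply the trace argument to an auxiliary field. The two devices for choosing it are standard: tensor powers, and comparison with a compactly supported spectral density as in [10, Ch. 12].

*Proof.* Theorem 4(a) is the lower bound. For the upper bound, it suffices to show that $|P|=O(|X|/(\Delta\log(e/\Delta)))$ for every packing $P$ and feasible $X$. Note that $\Delta\log(e/\Delta)\le1$.

For a centered field $H$ of unit variance, let $V$ be the span of $\{H(x):x\in X\}$ in $L^2$. Let $v_H(p)$ be the squared norm of the projection of $H(p)$ onto $V$. The Gram matrix of these projections has rank at most $|X|$ and is dominated by the covariance matrix of $H$ on $P$. As in Lemma 2(a),
$$|P|\min_{p\in P}v_H(p)\le|X|\max_{p\in P}\sum_{p'\in P}|\operatorname{Cov}(H(p),H(p'))| .\tag{2}$$
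Removing the noise cannot increase the error, so $v_F(p)\ge1-\Delta$ on $P$.

*Case 1: $1/40\le\Delta\le1-1/e$.* Lemma 2(a) suffices.

*Case 2: $\Delta>1-1/e$.* Here $r>1$. Let $m=\lceil r^2\rceil\le2r^2$ and $H(x)=F(x/\sqrt m)$. The tensors $H(x)^{\otimes m}$ have the same inner products as the variables $F(x)$, and those with $x\in X$ lie in $V^{\otimes m}$. The projection of $H(p)^{\otimes m}$ onto $V^{\otimes m}$ has squared norm $v_H(p)^m$. Hence
$$v_H(p)^m\ge v_F(p)\ge e^{-r^2},$$
so $v_H(p)\ge1/e$. Lemma 1, with $r/\sqrt m$ in place of $r$, bounds the row sums by $(1+\sqrt{2m}/r)^2\le9$. By (2), $|P|\le9e|X|$.

*Case 3: $\Delta<1/40$.* Let $B=\sqrt{\log(1/(4\pi\Delta))}>1$. Let $H$ be the stationary field whose spectral density and covariance are, respectively,
$$\prod_{i=1}^2\frac{(1-|\xi_i|/B)_+}{B}\qquad\text{and}\qquad\prod_{i=1}^2\Big(\frac{\sin(Bu_i/2)}{Bu_i/2}\Big)^2 ,$$
where $u$ is the displacement. This density is at most $1$. On its support, the spectral density $e^{-|\xi|^2/2}/(2\pi)$ of $F$ is at least $e^{-B^2}/(2\pi)=2\Delta$.

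Every linear combination of values of $H$ therefore has variance at most $1/(2\Delta)$ times that of the same combination for $F$. Applying this to the residual of the best noiseless predictor of $F(p)$ gives $v_H(p)\ge1/2$.

Each cell of a grid of side $r$ with a vertex at $p$ contains at most one point of $P$. The row sum at $p$ is thus at most
$$\Big(2+2\sum_{j\ge1}\min\Big\{1,\frac4{(Brj)^2}\Big\}\Big)^2\le\Big(2+\frac8{Br}\Big)^2 .$$
Since $B^2r^2\ge\Delta\log(1/(4\pi\Delta))=\Omega(\Delta\log(e/\Delta))$, (2) completes the proof. $\blacksquare$
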